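\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Assump}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Regularized Semi-Supervised Least Squares:\\
The largest possible gain under convex penalties and Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given unlimited unlabeled data, semi-supervised empirical risk minimization replaces the sample covariance in the least squares loss by the population covariance. In the linear model with Gaussian covariates, the resulting estimator cannot beat both ordinary least squares and the null model. Yuval and Rosset called this the Sandwich phenomenon and left the regularized case open. We determine how much can be gained when the same convex penalty is added to both losses and both are optimally tuned.

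For Gaussian covariates and sub-Gaussian noise, we prove a finite-sample lower bound on the semi-supervised excess prediction error, with constants that depend neither on the penalty nor on the covariance. Let $\gamma=p/n$ be the number of covariates per labeled observation, and let $\rho$ be the fraction of variance explained. If $\gamma\rho\le1$, the Sandwich phenomenon holds for every fixed convex penalty, up to an arbitrarily small relative error and an $O(\log n/n)$ term. If $\gamma\rho>1$, then up to the same terms the gain over both competitors is at most a factor of
\[
\tfrac{\rho}{2}\Big(\gamma+\rho+\sqrt{(\gamma+\rho)^2-4}\Big).
\]
We construct a penalty, aligned with the signal, that attains this factor as $n$ and $p$ grow proportionally. For the Lasso tuned over a grid, in any dimension, a gain requires at least about $n\sqrt{1-\rho}$ selected variables. An example shows that convexity cannot be dropped.
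\end{abstract}

\section{Introduction}

\subsection{Background and related work}

The quadratic part of the least squares loss involves no labels, so a large unlabeled sample allows one to replace it by its expectation. \citet{YR20} developed this observation into a general method of semi-supervised learning (SSL). They call the resulting estimator \emph{effective} if it predicts better than both the supervised estimator and the null model. Their Theorem 1 shows that in the linear model with Gaussian covariates the basic estimator is never effective, and that a centered variant gains only $O(1/n)$. The first fact, their \emph{Sandwich phenomenon}, also appears in \citet[Proposition 7]{D11}. Its proof compares three explicit risk formulas. In Section 4.3 of their paper, Yuval and Rosset propose adding a ridge or Lasso penalty, and leave open the problem of finding when the unlabeled data are then useful. With a general penalty, explicit formulas are no longer available.

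Regularized estimators of this kind are widely used in genetics, where the unlabeled sample is called a reference panel \citep{Mak17}. For the Lasso, \citet{B18} proved oracle inequalities and \citet{LCL22} derived rates of convergence. \citet{Su24} computed asymptotic risks for ridge and the Lasso with a finite panel, and found that they tend to exceed those of the supervised versions. These works concern particular penalties. They leave open whether another penalty, covariance or signal could reverse the comparison, and by how much.

On the supervised side, the convex Gaussian min-max theorem \citep{G88,TOH14} gives the asymptotic risk of many convex procedures through fixed point equations \citep{TAH18,MM21}. The work closest to ours is that of \citet{H23}. He expresses the risk of least squares over a convex set containing the true vector through a Gaussian denoising problem, and proves monotonicity properties of that problem in the noise level. In his setting, which requires a non-degenerate residual, these results lead to an asymptotic Sandwich statement. As we shall see, the gain from unlabeled data comes from the excluded case, in which the supervised fit interpolates.

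In this paper we compare the two estimators directly, without computing either risk. The comparison holds in finite samples, covers all convex penalties and constraints, and allows interpolation. It gives the exact ratio $p/n$ at which the Sandwich phenomenon can first fail, and the exact largest gain beyond that ratio.

\subsection{Notations, assumptions, and main idea}

The labeled sample $(X,Y)\in\mathbb{R}^{n\times p}\times\mathbb{R}^n$ consists of $n$ independent copies of $(x,y)$, where $n,p\ge2$ and
\[
x\sim N(0,\Sigma),\qquad y=x^T\beta+\epsilon,\qquad \E[\epsilon^2]=\sigma^2>0 .
\]
Here $\Sigma$ is positive definite, $\beta\ne0$, and the noise is sub-Gaussian in the sense of Assumption \ref{A1} below. We work in the total information scenario of \citet{YR20}, so that $\Sigma$ is known to the semi-supervised learner. The excess prediction error of a vector $b$ is $R(b)=(b-\beta)^T\Sigma(b-\beta)$. We do not average it over the training sample. We write
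\[
\tau^2=R(0),\qquad s^2=\sigma^2+\tau^2,\qquad \rho=\frac{\tau^2}{s^2},\qquad \gamma=\frac pn,\qquad \delta=\sqrt{\frac{\log n}{n}} .
\]

Let $h:\mathbb{R}^p\to\mathbb{R}$ be a convex function and $\F\subseteq\mathbb{R}^p$ a nonempty closed convex set. Both may depend on the distribution of the data, but not on $(X,Y)$. For $\lambda>0$, the supervised and semi-supervised estimators are
\begin{align}
\hat\beta_\lambda&\in\argmin_{b\in\F}\Big\{\frac1{2n}\|Y-Xb\|^2+\lambda h(b)\Big\},\label{sup}\\
\tilde\beta_\lambda&=\argmin_{b\in\F}\Big\{\frac12b^T\Sigma b-\frac1nb^TX^TY+\lambda h(b)\Big\}.\label{ssl}
\end{align}
The \emph{supervised path} $\mathcal P$ consists of all solutions of \eqref{sup} for $\lambda>0$, together with the usual endpoint: the minimizers of $h$ over $\{b\in\F:Xb=Y\}$, if there are any. We compare
\[
\tilde R=\inf_{\lambda>0}R(\tilde\beta_\lambda)
\qquad\text{with}\qquad
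\hat R=\min\Big\{\tau^2,\ \inf_{b\in\mathcal P}R(b)\Big\},
\]
and call $\hat R/\tilde R$ the \emph{gain}. Our main result is that, up to negligible terms, the largest possible gain is
\begin{equation}\label{Gstar}
\Gamma^*=\begin{cases}
1,&\gamma\rho\le1,\\[1mm]
\dfrac{\rho}{2}\Big(\gamma+\rho+\sqrt{(\gamma+\rho)^2-4}\Big),&\gamma\rho>1 .
\end{cases}
\end{equation}

The main idea is to match each semi-supervised fit with a specific supervised one, its \emph{partner}
\begin{equation}\label{partner}
\bar\beta_\lambda\in\argmin_{b\in\F}\Big\{\frac{\|Y\|}{n}\,\|Y-Xb\|+\lambda h(b)\Big\}.
\end{equation}
This uses the square-root loss of \citet{BCW11}. For $Y\neq0$ the partner lies on $\mathcal P$. Indeed, if its residual is nonzero, the first-order conditions show that it solves \eqref{sup} with parameter $\lambda\|Y-X\bar\beta_\lambda\|/\|Y\|$. If its residual is zero, it minimizes $h$ among the interpolators in $\F$. By $R(\bar\beta_\lambda)$ we mean the supremum of $R$ over all solutions of \eqref{partner}, or $\infty$ if there is none.

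Informally, both estimators denoise a Gaussian observation of $\beta$. The noise variance is $s^2/n$ for $\tilde\beta_\lambda$, and $(\sigma^2+r^2)/n$ for a partner whose error is $r^2$. The partner thus faces less noise exactly when it beats the null model. This reasoning breaks down when the partner interpolates, which requires roughly $\gamma r^2\ge\sigma^2+r^2$. The effect of interpolation is then limited by an inequality among three vectors, and equality holds for an explicit planar configuration.

In Section \ref{S2} we prove the lower bound on $\tilde R$ and construct a penalty that attains it. Section \ref{S3} treats the Lasso, ridge regression and non-convex classes. Section \ref{S4} discusses the scope of the results.

\section{Semi-supervised regularized least squares}\label{S2}

\subsection{Distributional assumptions and Gaussian comparison}\label{S21}

\begin{Assump}\label{A1}
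The noise satisfies $\E[\epsilon]=0$, $\E[x\epsilon]=0$ and $\E\exp\{\epsilon^2/(\kappa\sigma)^2\}\le2$. Its conditional distribution given $x$ depends only on $x^T\beta$.
\end{Assump}

Independent Gaussian noise satisfies this with $\kappa=2$. The assumption also allows a linear fit to a nonlinear or heteroscedastic single-index model. Below, $C$ denotes constants that depend only on $\kappa$, as do the constants in $O(\delta)$. Theorems \ref{T1} and \ref{T3} have failure probability $C/n$, so in proving them we may assume that $n$ exceeds any given constant depending on $\kappa$.

A linear change of coordinates and a rescaling of $y$ preserve the form of \eqref{sup}, \eqref{ssl} and \eqref{partner}, with a new convex pair $(h,\F)$. In the proofs we therefore take
\[
\Sigma=I_p,\qquad \beta=\tau e_1,\qquad s=1 .
\]
We split vectors as $v=(v_1,v')$ with $v'\in\mathbb{R}^{p-1}$, and write $X=(\xi,W)$, where $\xi$ is the first column. Let $\varepsilon=Y-X\beta$. The matrix $W$ is standard Gaussian and independent of $(\xi,\varepsilon)$. By Bernstein's inequality, with probability at least $1-C/n$,
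\begin{equation}\label{good}
\Big|\frac{\|\xi\|^2}{n}-1\Big|\le C\delta,\qquad
\frac{|\xi^T\varepsilon|}{n}\le C\sigma\delta,\qquad
\Big|\frac{\|\varepsilon\|^2}{n}-\sigma^2\Big|\le C\sigma^2\delta .
\end{equation}
For Lemmas \ref{L1} and \ref{L2} we condition on a pair $(\xi,\varepsilon)$ that satisfies \eqref{good}. Put
\[
\hat s=\frac{\|Y\|}{\sqrt n},\qquad t(r)=\sqrt{\sigma^2+r^2},\qquad \hat t(r)=\sqrt{\|\varepsilon\|^2/n+r^2}.
\]
Then $\hat s=1+O(\delta)$ and $\hat t(r)=(1+O(\delta))t(r)$. The vector $g=W^TY/\|Y\|$ is standard Gaussian in $\mathbb{R}^{p-1}$. With $z=(0,g)/\sqrt n$, we have
\begin{equation}\label{u}
u:=\frac1nX^TY=\beta+\hat s z+\Delta e_1,\qquad |\Delta|\le C\delta,
\end{equation}
where $\Delta$ depends only on $(\xi,\varepsilon)$. The estimator $\tilde\beta_\lambda$ minimizes $\frac12\|u-b\|^2+\lambda h(b)$ over $\F$. It is thus a proximal map of $u$, and in particular is $1$-Lipschitz in $u$.

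For $\alpha>0$ and $v\in\F-\beta$, define a primary and an auxiliary objective:
\[
P_\alpha(v)=\frac{\|\varepsilon-Xv\|}{\sqrt n}+\alpha h(\beta+v),\qquad
A_\alpha(v)=\big(\hat t(\|v\|)-z^Tv\big)_++\alpha h(\beta+v).
\]
The vectors $\bar\beta_\lambda-\beta$ are the minimizers of $P_\alpha$ for $\alpha=\lambda/\hat s$. Let $B_r$ and $S_r$ be the sets of $v\in\F-\beta$ with $\|v\|\le r$ and $\|v\|=r$, respectively.

We use the convex Gaussian min-max theorem in the following form \citep[Theorem II.1 and equation (21)]{TOH14}. Let the matrix $G$ and the vectors $f,g$ have independent standard Gaussian entries, let $U,V$ be compact sets, and let $\psi$ be continuous. Define
\[
\Phi=\min_{v\in U}\max_{w\in V}\{w^TGv+\psi(v,w)\},\qquad
\phi=\min_{v\in U}\max_{w\in V}\{\|v\|f^Tw-\|w\|g^Tv+\psi(v,w)\}.
\]
Then $\Pr(\Phi<c)\le2\Pr(\phi\le c)$ for all $c$. If $U,V$ are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>c)\le2\Pr(\phi\ge c)$. Both statements remain true when $v$ is replaced by $v'$ outside $\psi$. To see this, apply them to the variable $(\zeta v_1,v')$ and let $\zeta\downarrow0$; both objectives converge uniformly.

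Locating a minimizer by comparing two constrained values is the standard use of this theorem. The next lemma does so for all $\alpha$ at once. Uniformity in the tuning parameter was obtained for the Lasso by \citet{MM21}. Here we derive it from monotonicity, which needs no regularity of $h$.

\begin{lem}\label{L1}
There is $C_1=C_1(\kappa)$ with the following property. Fix $r\in[\delta,\tau]$ such that $S_r\ne\emptyset$. With conditional probability at least $1-Cn^{-3}$, for all $\alpha>0$,
\[
\min_{S_r}A_\alpha>\min_{B_r}A_\alpha+C_1r\delta
\quad\Longrightarrow\quad
\min_{S_r}P_\alpha>\min_{B_r}P_\alpha .
\]
\end{lem}

\begin{proof}
Subtract a constant from $h$ so that $\min_{v\in B_r}h(\beta+v)=0$. The four minima are then nonnegative and nondecreasing in $\alpha$. Let $\mu_B(\alpha)$ and $\mu_S(\alpha)$ be the expectations of $\min_{B_r}A_\alpha$ and $\min_{S_r}A_\alpha$. Evaluating at a minimizer of $h(\beta+\cdot)$ on $B_r$ gives $\mu_B\le\hat t(r)+r/\sqrt n\le2$.

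First fix $\alpha$. Each minimum of $A_\alpha$ is $(r/\sqrt n)$-Lipschitz in $g$. By Gaussian concentration, it lies within $3r\delta$ of its mean with probability at least $1-2n^{-4}$. Next, write
\[
\|\varepsilon-Xv\|=\max_{\|w\|\le1}\{-w^TWv'+w^T(\varepsilon-v_1\xi)\}.
\]
The min-max theorem compares the minimum of $P_\alpha$ with the minimum of
\begin{equation}\label{AO}
\Big(n^{-1/2}\big\|\varepsilon-v_1\xi+\|v'\|f\big\|-z^Tv\Big)_++\alpha h(\beta+v),
\end{equation}
where $f\sim N(0,I_n)$ is independent of $g$. Only the distribution of \eqref{AO} matters, so we may use the same $g$ as in \eqref{u}. With probability at least $1-Cn^{-4}$,
\[
|f^T\varepsilon|/n\le C\sigma\delta,\qquad |f^T\xi|/n\le C\delta,\qquad \big|\|f\|^2/n-1\big|\le C\delta .
\]
On this event, expanding the square and using \eqref{good} gives, for every $v$,
\[
\Big|\frac1n\big\|\varepsilon-v_1\xi+\|v'\|f\big\|^2-\hat t(\|v\|)^2\Big|
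\le C\delta\big(\sigma\|v\|+\|v\|^2\big)\le C\delta\|v\|\,\hat t(\|v\|).
\]
Hence \eqref{AO} differs from $A_\alpha$ by at most $Cr\delta$ on $B_r$. Let $\eta$ be a sufficiently large constant multiple of $r\delta$. Since $B_r$ is convex, each of the inequalities
\begin{equation}\label{four}
\begin{aligned}
\min_{B_r}P_\alpha&\le\mu_B+\eta,&\qquad \min_{S_r}P_\alpha&\ge\mu_S-\eta,\\
\min_{B_r}A_\alpha&\ge\mu_B-\eta,& \min_{S_r}A_\alpha&\le\mu_S+\eta
\end{aligned}
\end{equation}
fails with probability at most $Cn^{-4}$. We may assume $1/n\le\eta\le1/10$.

We now make \eqref{four} uniform in $\alpha$. Truncate the four minima and the two means at $3$, which preserves both \eqref{four} and monotonicity. Consider one of the upper bounds, written as $F(\alpha)\le\mu(\alpha)+\eta$, and let
\[
I_j=\{\alpha>0:\ j\eta\le\mu(\alpha)<(j+1)\eta\}.
\]
The events $\{F(\alpha)>(j+2)\eta\}$, $\alpha\in I_j$, are nested, and each has probability at most $Cn^{-4}$. Their union therefore has probability at most $Cn^{-4}$. Outside it, $F\le\mu+2\eta$ on $I_j$. For the lower bounds, use the events $\{F(\alpha)<(j-1)\eta\}$. At most $3n+1$ of the sets $I_j$ are nonempty. Thus, with probability at least $1-Cn^{-3}$, the truncated inequalities hold for all $\alpha$, with $2\eta$ in place of $\eta$.

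Work on this event and suppose that $\min_{S_r}A_\alpha>\min_{B_r}A_\alpha+8\eta$. Both $\min_{S_r}A_\alpha$ and $3$ then exceed $\mu_B+6\eta$. It follows that $3\wedge\mu_S>\mu_B+4\eta$, and so
\[
3\wedge\min_{S_r}P_\alpha>\mu_B+2\eta\ge3\wedge\min_{B_r}P_\alpha .
\]
This proves the lemma with $C_1r\delta=8\eta$.
\end{proof}

\subsection{A lower bound for every convex penalty}\label{S22}

The possible gain depends on the error $r^2$ of the competitors. For $0<r\le\tau$, let
\[
q_r(\Gamma)=\Big(1+\frac{\sigma^2}{r^2}\Big)\Gamma^2-\gamma\Gamma-\frac{r^2}{s^2}(\Gamma-1),
\qquad
\Gamma(r)=\min\{\Gamma\ge1:\ q_r(\Gamma)\ge0\}.
\]
Thus $\Gamma(r)=1$ if and only if $\gamma\le1+\sigma^2/r^2$. Otherwise $\Gamma(r)$ is the larger root of $q_r$. For $\Gamma\ge1$ the value $q_r(\Gamma)$ decreases in $r$, so $\Gamma(r)$ is nondecreasing. Solving the quadratic at $r=\tau$ shows that $\Gamma(\tau)$ is the constant $\Gamma^*$ of \eqref{Gstar}. When $s=1$, we have the identity
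\begin{equation}\label{id}
\Big(a_0+\frac{t}{a_0}\Big)^2-(\gamma+r^2+2t)=\frac{q_r(\Gamma)}{\Gamma},
\qquad\text{where } a_0=\frac r{\sqrt\Gamma},\quad t=t(r).
\end{equation}

The following deterministic lemma is the core of the argument. It shows that an accurate semi-supervised fit beats every distant point in the auxiliary objective. The penalty enters only through one optimality condition.

\begin{lem}\label{L2}
There is $C_2=C_2(\kappa)$ such that the following holds whenever $\|z\|\le\sqrt\gamma+2\delta$. Let $\lambda>0$, $\alpha=\lambda/\hat s$, $\tilde v=\tilde\beta_\lambda-\beta$ and $a=\|\tilde v\|$. Let $0<r\le\tau$ and $\Gamma\ge1$ satisfy
\[
\theta:=\sqrt{C_2\delta/r}<1,\qquad a\le(1-\theta)\,r/\sqrt\Gamma .
\]
If $z^T\tilde v\le\hat t(a)$ or $q_r(\Gamma)\ge0$, then $A_\alpha(v)>A_\alpha(\tilde v)+C_1r\delta$ for every $v\in S_r$.
\end{lem}

\begin{proof}
Let $v\in S_r$. Optimality in \eqref{ssl} gives
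\[
\lambda\{h(\beta+v)-h(\beta+\tilde v)\}\ge(u-\tilde\beta_\lambda)^T(v-\tilde v).
\]
Divide by $\hat s$ and use \eqref{u}, together with $a\le r\le1$, to obtain
\[
\alpha\{h(\beta+v)-h(\beta+\tilde v)\}\ge(z-\tilde v)^T(v-\tilde v)-Cr\delta .
\]
With $M(v)=\max\{\hat t(\|v\|),z^Tv\}$, this yields
\begin{equation}\label{key}
A_\alpha(v)-A_\alpha(\tilde v)\ge M(v)-M(\tilde v)-\tilde v^Tv+a^2-Cr\delta .
\end{equation}

\emph{Case 1: $z^T\tilde v\le\hat t(a)$.} Here $M(\tilde v)=\hat t(a)$. Since $r\le\tau$, both $\hat t(r)$ and $\hat t(a)$ are at most $1+C\delta$. Therefore
\[
M(v)-M(\tilde v)\ge\hat t(r)-\hat t(a)=\frac{r^2-a^2}{\hat t(r)+\hat t(a)}\ge\frac{r^2-a^2}{2}-Cr\delta .
\]
As $\tilde v^Tv\le ar$, the right side of \eqref{key} is at least
\[
\frac{(r-a)^2}{2}-Cr\delta\ge\frac{\theta^2r^2}{2}-Cr\delta=\Big(\frac{C_2}{2}-C\Big)r\delta .
\]

\emph{Case 2: $z^T\tilde v>\hat t(a)$.} Here $M(\tilde v)=z^T\tilde v$, and $q_r(\Gamma)\ge0$ by assumption. By the Cauchy--Schwarz inequality,
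\[
\tilde v^T(z+v)\le a\sqrt{\|z\|^2+r^2+2M(v)}\le a\sqrt{\gamma+r^2+2M(v)}+2r\delta .
\]
So the right side of \eqref{key} is at least $H(M(v))-Cr\delta$, where
\[
H(M)=M+a^2-a\sqrt{\gamma+r^2+2M}.
\]
Since $a\le r$, we have $0\le H'\le1$ on $[0,\infty)$. Write $t=t(r)$. From $M(v)\ge(1-C\delta)t$ we get $H(M(v))\ge H(t)-Ct\delta$. By \eqref{id},
\[
H(t)\ge t+a^2-a\Big(a_0+\frac t{a_0}\Big)
=t\Big(1-\frac a{a_0}\Big)\Big(1-\frac{aa_0}{t}\Big)\ge t\theta^2,
\]
where the last step uses $a_0^2\le r^2\le r\le t$. Because $\theta^2\ge C_2\delta$ and $r\le t$, the right side of \eqref{key} is at least $(C_2-C)t\delta$. For $C_2\ge C$ this is at least $(C_2-C)r\delta$.

The constants $C$ above do not depend on $C_2$, so a sufficiently large $C_2$ gives the claim in both cases.
\end{proof}

\begin{Thm}\label{T1}
Assume Gaussian covariates and Assumption \ref{A1}, and fix a convex penalty $h$ and a closed convex set $\F$. With probability at least $1-C/n$,
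\begin{equation}\label{main}
R(\tilde\beta_\lambda)\ \ge\ \frac{r^2}{\Gamma(r)}\Big(1-C\sqrt{\frac{s\delta}{r}}\Big)
\end{equation}
holds simultaneously for all $\lambda>0$ and all $r>0$ with $r^2\le\min\{R(\bar\beta_\lambda),R(0)\}$. The constant $C$ depends only on $\kappa$.
\end{Thm}

\begin{proof}
Use the normalization of Section \ref{S21}. Consider the positive multiples of $\delta$ that do not exceed $\tau$; there are at most $\sqrt n$ of them. With probability at least $1-C/n$, the bounds \eqref{good} hold, $\|z\|\le\sqrt\gamma+2\delta$, and the conclusion of Lemma \ref{L1} holds at every such multiple whose sphere is nonempty. We work on this event.

Take $\lambda$ and $r$ as in the statement. We may assume $r>2\max(1,C_2)\delta$, since otherwise the right side of \eqref{main} is negative for large enough $C$. Let $r_0$ be the largest multiple of $\delta$ with $r_0\le r$. Then $r_0\ge r-\delta\ge r/2$, so $\theta=\sqrt{C_2\delta/r_0}<1$. With $\Gamma=\Gamma(r)$, we also have $q_{r_0}(\Gamma)\ge q_r(\Gamma)\ge0$.

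Suppose that $\tilde v=\tilde\beta_\lambda-\beta$ satisfies $\|\tilde v\|\le(1-\theta)r_0/\sqrt\Gamma$. If $S_{r_0}$ is empty, the closed convex set $\F-\beta$, which contains $\tilde v$, lies in the open ball of radius $r_0$. Otherwise Lemmas \ref{L2} and \ref{L1} give $\min_{S_{r_0}}P_\alpha>\min_{B_{r_0}}P_\alpha$. In either case the convex function $P_\alpha$ attains its minimum over $\F-\beta$, and its minimizers form a compact subset of that open ball. Hence $R(\bar\beta_\lambda)<r_0^2\le r^2$, a contradiction. We conclude that
\[
R(\tilde\beta_\lambda)>(1-\theta)^2\Big(1-\frac\delta r\Big)^2\frac{r^2}{\Gamma(r)}
\ge\Big(1-C\sqrt{\frac\delta r}\Big)\frac{r^2}{\Gamma(r)} .\qedhere
\]
\end{proof}

The bound is informative once $r^2$ exceeds a multiple of $s^2\log n/n$, so it also covers problems in which the errors tend to zero. Since it holds for all $\lambda$ at once, it applies to every tuning rule, including one that knows $\beta$.

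\begin{cor}\label{C1}
Under the assumptions of Theorem \ref{T1}, with probability at least $1-C/n$, for every $\eta\in(0,1)$,
\[
\tilde R\ \ge\ \frac{1-\eta}{\Gamma^*}\,\hat R-\frac{Cs^2\log n}{\eta^4n}.
\]
In particular, up to these error terms, $\tilde\beta_\lambda$ cannot improve on both the supervised path and the null model when $p/n\le1+\sigma^2/\tau^2$.
\end{cor}

\begin{proof}
If $\hat R\le C^4\eta^{-4}s^2\delta^2$, with $C$ from \eqref{main}, the claim is trivial after enlarging the constant. Otherwise apply Theorem \ref{T1} with $r^2=\hat R$. This is allowed for every $\lambda$ because the partners lie on $\mathcal P$. Finally, use $\Gamma(r)\le\Gamma^*$.
\end{proof}

As $\hat R\le s^2$, the same inequality holds between $\E[\tilde R]$ and $\E[\hat R]$, with a larger $C$.

\subsection{A penalty that attains the bound}\label{S23}

Equality in Case 2 of Lemma \ref{L2} requires that $z^Tv=t(r)$ and that $\tilde v$ be parallel to $z+v$. We now build a penalty that produces this configuration. It charges a small price for the signal coordinate, and leaves the other coordinates free inside a cone. The supervised fit uses the free coordinates to reproduce part of the signal in the training sample, however small $\lambda$ is. The semi-supervised loss gives no reward for doing so.

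\begin{Thm}\label{T2}
Let $\Sigma=I_p$, $\beta=\tau e_1$, and let the noise be $N(0,\sigma^2)$ and independent of $x$. Keep $\sigma,\tau>0$ fixed, and let $n\to\infty$ with $p/n\to\gamma<\infty$. Fix $r\in(0,\tau]$ with $\gamma>1+\sigma^2/r^2$. There are constants $k,L>0$ such that, for $\F=\mathbb{R}^p$ and the convex penalty
\[
h(b)=|b_1|+n\big(k|b_1|+\|b'\|-L\big)_+,
\]
we have
\[
\hat R\ge r^2-o_P(1)\qquad\text{and}\qquad \tilde R\le\frac{r^2}{\Gamma(r)}+o_P(1).
\]
In particular, if $\gamma\rho>1$, the choice $r=\tau$ gives $\hat R/\tilde R\to\Gamma^*$ in probability.
\end{Thm}

\begin{proof}
Rescale so that $s=1$. We represent $b$ by the point $(d,w)=(\tau-b_1,\|b'\|)$ of the plane, so that $R(b)=d^2+w^2$.

\emph{Choice of constants.} Let $t=\sqrt{\sigma^2+r^2}\le1$, and put
\[
z_*=(0,\sqrt\gamma),\qquad v_*=(d_0,w_0),\qquad w_0=\frac t{\sqrt\gamma},\qquad d_0=\sqrt{r^2-\frac{t^2}{\gamma}} .
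\]
The assumption on $\gamma$ gives $0<d_0<\tau$. We have $\|v_*\|=r$ and $z_*^Tv_*=t$. Let $a=r/\sqrt{\Gamma(r)}$. Since $q_r(\Gamma(r))=0$, identity \eqref{id} gives $\|z_*+v_*\|=a+t/a$. Define
\[
c=\frac{a^2}{a^2+t}<\frac12,\qquad \tilde v_*=c\,(z_*+v_*).
\]
Then $\|\tilde v_*\|=a$, and
\begin{equation}\label{orth}
(z_*-\tilde v_*)^T(v_*-\tilde v_*)=t-a\Big(a+\frac ta\Big)+a^2=0 .
\end{equation}
Write $z_*-\tilde v_*=(-cd_0,\nu)$, where $\nu=(1-c)\sqrt\gamma-cw_0$. We have
\[
\nu-c(\gamma-1)w_0=\sqrt\gamma\,(1-c-ct)>0 .
\]
Hence $\nu>0$, and $k:=cd_0/\nu$ satisfies
\begin{equation}\label{slope}
0<k<\frac{d_0}{(\gamma-1)w_0}.
\end{equation}
By \eqref{orth}, the line $w=\ell(d):=w_0+k(d-d_0)$ passes through both $v_*$ and $\tilde v_*$. Set $L=\ell(\tau)$. For $b_1\ge0$ the penalty is then $h(b)=b_1+n(w-\ell(d))_+$.

\emph{The semi-supervised fit.} Let $u=X^TY/n$, $\omega=u'/\|u'\|$ and $\lambda=n^{-1/2}$. The vector
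\[
b^\circ=\big(\tau-cd_0,\ c(\sqrt\gamma+w_0)\,\omega\big)
\]
is represented by $\tilde v_*$. It has a positive first coordinate, lies on the line, and satisfies $R(b^\circ)=a^2$. Therefore $e_1+\mu\,(k,\omega)$ is a subgradient of $h$ at $b^\circ$ for every $\mu\in[0,n]$. For large $n$ we may take $\mu=\nu/\lambda$. This shows that $b^\circ$ is the value of the proximal map of $\lambda h$ at
\[
u^\circ=b^\circ+\lambda e_1+\nu\,(k,\omega)=(\tau+\lambda,\ \sqrt\gamma\,\omega).
\]
By \eqref{u}, $u_1\to\tau$ and $\|u'\|\to\sqrt\gamma$ in probability. So $\|\tilde\beta_\lambda-b^\circ\|\le\|u-u^\circ\|=o_P(1)$, and $R(\tilde\beta_\lambda)\to a^2=r^2/\Gamma(r)$.

\emph{The supervised path.} Since $\gamma>1$, the matrix $W$ almost surely has rank $n$ for large $n$. Let $\pi_n(d)$ be the smallest value of $\|b'\|$ among the interpolators with $b_1=\tau-d$. Then
\[
\pi_n(d)^2=(\varepsilon+d\xi)^T(WW^T)^{-1}(\varepsilon+d\xi).
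\]
For fixed $d$ this is distributed as $(\sigma^2+d^2)\chi^2_n/\chi^2_{p-n}$, with independent chi-square variables. Thus
\[
\pi_n(d)\to\pi(d):=\sqrt{\frac{\sigma^2+d^2}{\gamma-1}}
\]
in probability. The convergence is uniform on $[0,\tau]$ because $\pi_n^2$ is a quadratic polynomial.

We have $\pi(d_0)=w_0=\ell(d_0)$, and \eqref{slope} says that $\pi'(d_0)>k$. So $\pi(d_1)<\ell(d_1)$ for every $d_1\in(0,d_0)$ close enough to $d_0$. Fix such a $d_1$. With probability tending to one, there is an interpolator whose penalty equals $\tau-d_1$. Its training loss is zero, so every $b\in\mathcal P$ has $|b_1|\le h(b)\le\tau-d_1$. The point $(d,w)$ representing $b$ therefore has $d\ge d_1$. There are three possibilities.
\begin{itemize}
\item If $d\ge\tau$, then $R(b)\ge\tau^2\ge r^2$.
\item If $d<\tau$ and $w\ge\ell(d)$, then $w\ge\ell(d_1)>\pi(d_1)$.
\item If $d<\tau$ and $w<\ell(d)$, then $h$ does not depend on $b'$ near $b$. For a solution of \eqref{sup} this forces $W^T(Y-Xb)=0$, so $b$ interpolates. The other points of $\mathcal P$ interpolate by definition. Hence $w\ge\pi_n(d)\ge\pi(d_1)-o_P(1)$.
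\end{itemize}
In all cases $R(b)\ge d_1^2+\pi(d_1)^2-o_P(1)$, uniformly over $\mathcal P$. Letting $d_1\uparrow d_0$ gives $\hat R\ge r^2-o_P(1)$.

For $r=\tau$ we obtain $\hat R\to\tau^2$ and $\tilde R\le\tau^2/\Gamma^*+o_P(1)$. Corollary \ref{C1} supplies the matching lower bound on $\tilde R$.
\end{proof}

Thus the function $\Gamma(r)$ in Theorem \ref{T1} cannot be lowered at any point where it exceeds one, and the threshold $p/n=1+\sigma^2/\tau^2$ is exact. A linear change of coordinates carries the construction to any $\Sigma$ and $\beta$ with the same $\tau$. When signal and noise have equal variance, for example, no convex penalty gives a gain for $p\le2n$, and the largest gain at $p=4n$ is about $2.13$.

\section{Particular penalties and constraints}\label{S3}

\subsection{The Lasso}

Sparse problems often have $p\gg n$, and then $\Gamma^*$ is large. However, the dimension enters Lemma \ref{L2} only when $z^T\tilde v>\hat t(a)$. For the Lasso this inner product is controlled by the number of selected variables, in line with the degrees of freedom formula of \citet{ZHT07}. \citet{BZ21} bound the variance of the discrepancy. We use a Gaussian change of variables to obtain a tail bound.

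\begin{Thm}\label{T3}
Assume Gaussian covariates and Assumption \ref{A1}. Let $h=\|\cdot\|_1$ and $\F=\mathbb{R}^p$, and let $\Lambda$ be a fixed set of at most $n$ positive numbers. Denote by $\mathrm{df}_\lambda$ the number of nonzero coordinates of $\tilde\beta_\lambda$. With probability at least $1-C/n$, the following holds for every $\lambda\in\Lambda$. If
\begin{equation}\label{df}
\frac{\mathrm{df}_\lambda}{n}\le\frac{\sqrt{\sigma^2+R(\tilde\beta_\lambda)}}{s}-C\delta,
\end{equation}
then $R(\tilde\beta_\lambda)\ge r^2\big(1-C\sqrt{s\delta/r}\big)$ for all $r>0$ with $r^2\le\min\{R(\bar\beta_\lambda),R(0)\}$. The constant $C$ depends only on $\kappa$.
\end{Thm}

\begin{proof}
Normalize and condition as in Section \ref{S21}, and fix $\lambda\in\Lambda$. In the new coordinates, $\tilde\beta_\lambda$ is the vector of fitted values of a Lasso with response $u$ and an invertible design matrix. Regard $\varphi(g)=\sqrt n\,\tilde v'/\hat s$ as a function of $g$, where $\tilde v=\tilde\beta_\lambda-\beta$. By \eqref{u} it is $1$-Lipschitz.

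The Lasso optimality conditions divide $\mathbb{R}^{p-1}$ into finitely many convex sets, one for each sign pattern. On each set the fit equals $\Pi u$ plus a constant, where $\Pi$ is the orthogonal projection onto the span of the $\mathrm{df}_\lambda$ active columns. For almost every $g$, the Jacobian $J$ of $\varphi$ is therefore a principal submatrix of $\Pi$. In particular $0\preceq J\preceq I$ and $\mathrm{tr}(J)\le\mathrm{df}_\lambda$.

The map $g\mapsto g-\delta\varphi(g)$ is a piecewise affine bijection. Changing variables in the integral of the standard Gaussian density gives
\[
\E\Big[\det(I-\delta J)\,\exp\Big\{\delta g^T\varphi-\frac{\delta^2}{2}\|\varphi\|^2\Big\}\Big]=1 .
\]
Also, $-\log\det(I-\delta J)\le\delta\,\mathrm{df}_\lambda/(1-\delta)$. By Markov's inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{opt}
z^T\tilde v=\frac{\hat s}{n}\,g^T\varphi
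\le\hat s\Big(\frac{\mathrm{df}_\lambda}{n(1-\delta)}+\frac{\delta\|\tilde v\|^2}{2\hat s^2}+2\delta\Big).
\end{equation}
A union bound makes \eqref{opt} valid for all $\lambda\in\Lambda$ with probability at least $1-1/n$.

If $a=\|\tilde v\|>\tau$, there is nothing to prove. Otherwise \eqref{df} implies $\mathrm{df}_\lambda\le n$, and \eqref{opt} gives $z^T\tilde v\le\mathrm{df}_\lambda/n+O(\delta)$. With a large enough constant in \eqref{df}, we get $z^T\tilde v\le\hat t(a)$. Lemma \ref{L2} then applies with $\Gamma=1$, and the proof of Theorem \ref{T1} goes through with this value.
\end{proof}

Condition \eqref{df} holds whenever $\mathrm{df}_\lambda\le n(\sqrt{1-\rho}-C\delta)$. A semi-supervised Lasso fit that is this sparse is therefore not effective, up to the stated error term. No condition on $p$, on the eigenvalues of $\Sigma$, or on the sparsity of $\beta$ is needed.

\subsection{Ridge regression}

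The penalty in Theorem \ref{T2} is designed for the purpose, but some restriction on the dimension is needed for ridge regression too. The next example uses the implicit shrinkage caused by many low-variance covariates, a mechanism described by \citet{KLS20}.

\begin{prop}
Let the noise be $N(0,\sigma^2)$ and independent of $x$, with $\sigma,\tau$ fixed, and let $n\to\infty$ and $\gamma=p/n\to\infty$. Take $\beta=\tau e_1$, $\Sigma=\mathrm{diag}(1,\zeta,\dots,\zeta)$ with $\zeta=\gamma^{-3/4}$, $h(b)=\|b\|^2/2$ and $\F=\mathbb{R}^p$. Then $\tilde R\to0$ and $\hat R\to\tau^2$ in probability.
\end{prop}

\begin{proof}
Write $X=(\xi,\sqrt\zeta\,W)$ and $u=X^TY/n$. Then $u_1\to\tau$ and $\|u'\|^2=O_P(\zeta\gamma)$. For $\lambda=\gamma^{-1/8}$,
\[
R(\tilde\beta_\lambda)=\Big(\frac{u_1}{1+\lambda}-\tau\Big)^2+\frac{\zeta\|u'\|^2}{(\zeta+\lambda)^2}
=o_P(1)+O_P(\gamma^{-1/4}).
\]
The first coordinate of a point of $\mathcal P$ is $\xi^T(XX^T+n\lambda I)^{-1}Y$ for some $\lambda\ge0$. With probability tending to one, $XX^T\succeq\zeta WW^T\succeq(\zeta p/2)I$. This coordinate is then at most $2\|\xi\|\|Y\|/(\zeta p)=O_P(\gamma^{-1/4})$ in absolute value, uniformly in $\lambda$. Hence $\inf_{\mathcal P}R\ge\tau^2-o_P(1)$.
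\end{proof}

\subsection{Non-convex classes}

Without convexity the gain can be unbounded even when $p<n$.

\begin{prop}
In the model of Theorem \ref{T2}, suppose instead that $\rho<\gamma<1$. There are closed non-convex sets $\F$ such that, with $h=0$, we have $\tilde R\to0$ and $\hat R\to\tau^2$ in probability.
\end{prop}

\begin{proof}
Since $\rho<\gamma$, we can choose $L$ with $2s\sqrt\gamma<L<2\sigma\sqrt{\gamma/(1-\gamma)}$. Let
\[
\F=\{b:b'=0\}\cup\{b:\|b'\|\ge L\}.
\]
The semi-supervised estimator is the point of $\F$ nearest to $u$. As $\|u'\|\to s\sqrt\gamma<L/2$, this point is $(u_1,0)$ with probability tending to one, and its error tends to zero.

The smallest mean squared residual on $\{b'=0\}$ tends to $\sigma^2$. Let $\hat v=(W^TW)^{-1}W^T\varepsilon$. Standard least squares limits give $\|\hat v\|^2\to\sigma^2\gamma/(1-\gamma)$ and $\|W\hat v\|^2/n\to\sigma^2\gamma$. For a fixed $c<2$ close enough to $2$, the point $(\tau,c\hat v)$ lies in $\F$ with probability tending to one. Its mean squared residual tends to $\sigma^2\{1-\gamma c(2-c)\}<\sigma^2$. So, with probability tending to one, every supervised solution has $\|b'\|\ge L$, and its error is at least $L^2>4s^2\gamma>\tau^2$.
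\end{proof}

\section{Discussion}\label{S4}

\subsection{Summary}

For Gaussian covariates and convex regularization, substituting the known covariance into the squared loss can give a non-negligible gain only when $\sigma^2/\tau^2<p/n-1$. This calls for more covariates than labels and for sufficiently low noise. By contrast, without a penalty the substitution beats least squares only at high noise. Beyond the threshold, the largest asymptotic gain over convex penalties is exactly $\Gamma^*$, which grows like $\rho p/n$. The extremal penalty depends on the direction of $\beta$ and is not a norm. We have not determined the sharp constants for smaller families, such as norms or quadratic penalties.

\subsection{The centered estimator}

\citet{YR20} also study an estimator $\breve\beta$ in which $X^TY/n$ is replaced by $X^TY/n-\overline X\,\overline Y$. Let $\breve\beta_\lambda$ be its regularized version. Since proximal maps are $1$-Lipschitz,
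\[
\sup_{\lambda>0}\Big|\sqrt{R(\breve\beta_\lambda)}-\sqrt{R(\tilde\beta_\lambda)}\Big|
\le|\overline Y|\,\big\|\Sigma^{-1/2}\overline X\big\|=O_P\Big(\frac{s\sqrt p}{n}\Big).
\]
When $p/n$ converges to a finite limit, the threshold and the largest gain for errors of constant order are therefore the same for $\breve\beta_\lambda$.

\subsection{Other uses of the unlabeled data}

Theorem \ref{T1} compares two losses that share a penalty, and it does not bound every semi-supervised method. Unlabeled data can help through the choice of penalty, as with $h(b)=b^T\Sigma b$ \citep{D11}, or through mixing the two estimators or losses \citep{YR23}. The theorem does allow $h$ to depend on $\Sigma$. Below the threshold, it says that once a convex penalty has been chosen, replacing the sample covariance by $\Sigma$ adds essentially nothing. Our proofs rely on Gaussian covariates and on the squared loss. The corresponding limits for other designs and for generalized linear losses remain open.

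\begin{thebibliography}{99}

\bibitem[Bellec et al.(2018)]{B18}
Bellec, P.~C., Dalalyan, A.~S., Grappin, E. and Paris, Q. (2018). On the prediction loss of the lasso in the partially labeled setting. \emph{Electronic Journal of Statistics} 12.

\bibitem[Bellec and Zhang(2021)]{BZ21}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49.

\bibitem[Belloni et al.(2011)]{BCW11}
Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98.

\bibitem[Dicker(2011)]{D11}
Dicker, L. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

\bibitem[Gordon(1988)]{G88}
Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb{R}^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317. Springer.

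\bibitem[Han(2023)]{H23}
Han, Q. (2023). Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. \emph{Annals of Statistics} 51. arXiv:2201.08435.

\bibitem[Kobak et al.(2020)]{KLS20}
Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{Journal of Machine Learning Research} 21.

\bibitem[Li et al.(2022)]{LCL22}
Li, S., Cai, T.~T. and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

\bibitem[Mak et al.(2017)]{Mak17}
Mak, T.~S.~H., Porsch, R.~M., Choi, S.~W., Zhou, X. and Sham, P.~C. (2017). Polygenic scores via penalized regression on summary statistics. \emph{Genetic Epidemiology} 41.

\bibitem[Miolane and Montanari(2021)]{MM21}
Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Annals of Statistics} 49.

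\bibitem[Su et al.(2024)]{Su24}
Su, B., Sun, Q., Yang, X. and Zhao, B. (2024). The exact risks of reference panel-based regularized estimators. arXiv:2401.11359.

\bibitem[Thrampoulidis et al.(2018)]{TAH18}
Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Transactions on Information Theory} 64.

\bibitem[Thrampoulidis et al.(2014)]{TOH14}
Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

\bibitem[Yuval and Rosset(2020)]{YR20}
Yuval, O. and Rosset, S. (2020). Semi-supervised empirical risk minimization: using unlabeled data to improve prediction. arXiv:2009.00606.

\bibitem[Yuval and Rosset(2023)]{YR23}
Yuval, O. and Rosset, S. (2023). Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526.

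\bibitem[Zou et al.(2007)]{ZHT07}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Annals of Statistics} 35.

\end{thebibliography}

\end{document}
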